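# Minimal Order and Robustness of Higher-Order Replicator Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Toonsi and Shamma showed that every regular completely mixed Nash Equilibrium (NE) can be made locally exponentially stable by replicator dynamics with payoff-driven auxiliary states, and that stability survives payoff perturbations of some size $\delta>0$. We study how few auxiliary states are needed and how large $\delta$ can then be. The auxiliary dynamics are continuously differentiable, may be tailored to the game, and have no effect at a steady state that depends continuously on the payoff.

For two-player games, we give an exact formula for the least total number of states. It is at most two in almost every game, whatever the number of actions, and it equals $k$ in the $k$-action pure coordination game. For $n$ players, $n$ states held by one player suffice in almost every game. When the players have equally many actions, $\Omega(n)$ states are necessary on an open set of games. We then prove that, in every game, $d$ states force $\delta$ to be exponentially small in the total instability of standard replicator dynamics divided by $d$, up to a scale factor and a polynomial factor. The exponent is sharp up to a constant: in the $k$-action Shapley game, the best $\delta$ is $e^{-\Theta(k/d)}$ for $2\le d\le k$, up to polynomial factors in $k$.

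## 1 Introduction

Learning dynamics are uncoupled if no player uses the utility functions of the others. Hart and Mas-Colell [1] showed that such dynamics cannot always stabilize a mixed NE when the only state is the strategy profile. Auxiliary states change this conclusion, as anticipatory learning demonstrates [2].

Reference [3], by Toonsi and Shamma, makes this possibility general. Its Theorem 4.1 states that every regular completely mixed NE is locally exponentially stable under some higher-order replicator dynamics, and that the same dynamics work for all games within some distance $\delta$. The construction gives a player with $k_i$ actions a washout filter with $k_i-1$ states, followed by a compensator of unspecified order. The theorem gives no estimate of $\delta$. This paper determines how far the order can be reduced, and what the reduction costs in $\delta$.

Related work addresses which equilibria can be learned, and by whom. Reference [4] gives conditions under which a single higher-order player suffices, without bounding the order. Reference [5] shows, for population games, that a common stable scalar filter applied to every payoff component cannot remove a positive real eigenvalue. We know of no earlier lower bound on the order in this model beyond the fact that zero states do not suffice.

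Our methods build on control theory. The upper bounds use the functional-observer idea behind the compensators of Brasch and Pearson [6]. The lower bound for many players follows Byrnes and Anderson [7] and Ravi, Rosenthal, and Wang [8], who reduce generic stabilizability to a limiting pole placement problem and count parameters. Their theorems concern generic plants. Plants that come from games form a thin subfamily, so a separate count is needed. The robustness bound combines the conformal mapping approach to gain margins [9] with a Jensen formula in the spirit of sensitivity integrals [10]. Underactuated systems are known to have exponential costs in sample complexity [11] and control effort [12]. Our bound concerns constant real payoff perturbations, and it holds for every game with no restriction on gains or speed.

The contributions, all for regular completely mixed NE, are:

- An exact formula for the minimal order in two-player games (Theorem 4.1).
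- An upper bound of $n$ states for almost every $n$-player game, and an $\Omega(n)$ lower bound on an open set of games with equally many actions per player (Theorem 5.1).
- An inequality between order and robustness for all finite games (Theorem 6.1).
- Internally stable dynamics that match this inequality in the Shapley game, up to polynomial factors and the constant in the exponent (Theorem 7.1).

Standard facts are collected in Appendix B.

## 2 Preliminaries

### 2.1 Finite games and regular equilibria

There are $n\ge2$ players. Player $i$ has $k_i\ge 2$ actions, utility $r_i$, mixed strategy $x_i$, and payoff vector $P_i(x_{-i})$, which lists the expected utilities of the actions. Put $m_i=k_i-1$ and $\ell=\sum_i m_i$. Vector norms are Euclidean, matrix norms are spectral, and $\mathbf e_\alpha$ is a coordinate vector. We write $s-J$ for $sI-J$.

Let the columns of $N_i$ be an orthonormal basis of $\mathbf 1^\perp\subset\mathbb R^{k_i}$. Near a completely mixed NE $x^*$, write $x_i=x_i^*+N_iw_i$ and define
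$$\mathcal M_{ij}=N_i^T\,\nabla_{x_j}P_i(x^*_{-i})\,N_j,\qquad B_i=N_i^T\big(\operatorname{diag}(x_i^*)-x_i^*x_i^{*T}\big)N_i,\qquad J_{ij}=B_i\mathcal M_{ij}.$$
The matrix $J$ is the Jacobian of standard replicator dynamics. It belongs to the space $\mathcal Z$ of real $\ell\times\ell$ matrices with zero diagonal blocks. Let $\mu$ be the smallest entry of $x^*$. The quadratic form defining $B_i$ is a variance under $x_i^*$, so $B_i\succeq\mu I$.

As in [3], $x^*$ is **regular** if $\mathcal M$, or equivalently $J$, is non-singular. Regularity implies $m_i\le\ell/2$, because the $m_i$ rows of player $i$ are supported on $\ell-m_i$ columns.

### 2.2 Perturbations that preserve an equilibrium

For an action profile $a$, let $w(a)$ have blocks $N_j^T(\mathbf e_{a_j}-x_j^*)$. For $\Delta\in\mathcal Z$, define the game
$$r_i^\Delta(a)=r_i(a)+\mathbf e_{a_i}^TN_iB_i^{-1}\big(\Delta w(a)\big)_i .$$
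Its payoff vectors are $P_i(x_{-i})+N_iB_i^{-1}(\Delta w)_i$. Hence $x^*$ remains an NE with the same equilibrium payoff vectors, and $J$ becomes $J+\Delta$. Moreover,
$$\max_a\|r^\Delta(a)-r(a)\|\le\sqrt{2n}\,\|\Delta\|/\mu. \tag{1}$$

Let $\mathcal E$ be the set of pairs $(r,x)$ in which $x$ is a completely mixed NE of $r$. For fixed $x$, this condition consists of $\ell$ independent linear equations on $r$. Thus $\mathcal E$ is a vector bundle over the interior strategy profiles, and it has the same dimension as the space of games. On each fiber, the map $r\mapsto J$ is linear, and it is onto $\mathcal Z$ by the construction above. The projection $(r,x)\mapsto r$ maps null sets to null sets and is a local diffeomorphism at regular equilibria.

## 3 Higher-order replicator dynamics

### 3.1 Order and robustness

We use the general higher-order replicator dynamics of [3]:
$$\dot x_i=\big(\operatorname{diag}(x_i)-x_ix_i^T\big)\big(p_i+\phi_i(p_i,z_i)\big),\qquad \dot z_i=g_i(p_i,z_i),\qquad z_i\in\mathbb R^{d_i}.$$
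In a game, $p_i=P_i(x_{-i})$. The **order** is $d=\sum_i d_i$. It counts all auxiliary states, including those of any washout filter.

**Assumption 3.1.** The functions $g_i$ and $\phi_i$ are continuously differentiable, and there is a continuous map $z_i^*$ such that $g_i(p,z_i^*(p))=0$ and $\phi_i(p,z_i^*(p))=0$ for all $p$.

This is the steady-state assumption of [3], with differentiability and the continuity of $z_i^*$ added. The dynamics constructed in [3, Theorem 4.1] satisfy it. We impose it throughout.

The dynamics **learn** $x^*$ if the rest point with $x=x^*$ and $z_i=z_i^*(P_i(x^*_{-i}))$ is locally exponentially stable. Let $d^*$ be the least order of dynamics that learn $x^*$.

They learn $x^*$ **$\delta$-robustly** if, in every game $\tilde r$ with $\max_a\|\tilde r(a)-r(a)\|<\delta$, the same dynamics learn a completely mixed NE, and that NE is $x^*$ whenever $x^*$ is an NE of $\tilde r$.

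### 3.2 Linearization

From now on, $z$ denotes the deviation from the rest point, and $\hat p$ denotes the linearized payoff deviation.

**Claim 3.1.** *If the dynamics learn $x^*$, their linearization has the form*
$$\dot w=Jw+U\dot z,\qquad \dot z=Ez+F\hat p, \tag{2}$$
*where $U,E,F$ are block diagonal and $E$ is invertible.*

*Proof.* Let $E_i,F_i$ be the derivatives of $g_i$ in $z_i,p_i$ at the rest point, and let $G_i,D_i$ be those of $\phi_i$. A common null vector of $E_i$ and $G_i$ would make the closed-loop Jacobian singular. Hence $\binom{E_i}{G_i}$ is injective.

Expand the two identities of Assumption 3.1 to first order. Injectivity and continuity show that increments of $z_i^*$ are bounded by a constant times increments of $p$. It follows that $F_i=E_iZ_i$ and $D_i=G_iZ_i$ for some matrix $Z_i$. A left null vector of $E_i$ would therefore annihilate $F_i$, again making the Jacobian singular. So $E_i$ is invertible, and the linearization of $\phi_i$ is $G_iE_i^{-1}\dot z_i$. Take $U_i=B_iN_i^TG_iE_i^{-1}$. ∎

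Write $F\hat p=\hat Fw$. For arbitrary $U,E,F$, the characteristic polynomial of (2) satisfies
$$\chi(s)=\det\begin{pmatrix}s-J&-sU\\-\hat F&s-E\end{pmatrix},\qquad \chi(0)=\det(-J)\det(-E). \tag{3}$$
Conversely to Claim 3.1, every stable system (2) is realized by the **linear filters**
$$g_i=E_iz_i+F_ip_i,\qquad \phi_i=N_iB_i^{-1}U_i\,g_i.$$
They satisfy Assumption 3.1 because $E$ is invertible by (3). Through $F_i$, player $i$ can read $B_iN_i^T\hat p_i=(Jw)_i$. The filters are **internally stable** if $E$ is Hurwitz. This is the sufficient condition in [3] for inheriting the asymptotic best-response property.

Now add an input $N_iB_i^{-1}u_i$ to each $\hat p_i$, so that $\dot w=Jw+u+U\dot z$. Let $H(s)$ and $Y(s)$ be the closed-loop transfer matrices from $u$ to $w$ and to $\dot z$. Their poles are roots of $\chi$, and
$$(s-J)H(s)=I+UY(s),\qquad\operatorname{rank}U\le d. \tag{4}$$
Playing $r^\Delta$ amounts to the feedback $u=\Delta w$. In that game,
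$$\chi^\Delta=\chi\det(I-\Delta H),\qquad H^\Delta=(I-H\Delta)^{-1}H. \tag{5}$$
Identities (4) and (5) hold whether or not (2) is stable.

## 4 The minimal order in two-player games

Let $n=2$. Regularity forces $k_1=k_2=k$. Put $m=k-1$ and $Q=J_{12}J_{21}$, an invertible $m\times m$ matrix. Let $\gamma$ be the largest geometric multiplicity of a complex eigenvalue of $Q$.

**Theorem 4.1.** *Let $x^*$ be a regular completely mixed NE of a two-player game. If every eigenvalue of $Q$ of geometric multiplicity $\gamma$ is real and negative and has a Jordan block of size one, then $d^*=\gamma$. Otherwise, $d^*=\gamma+1$.*

*The minimum is attained with a linear filter for player 1 and standard replicator dynamics for player 2.*

In particular, $d^*\le k$ always, and $d^*\le2$ whenever $Q$ has distinct eigenvalues.

**Example 1.** In the pure coordination game, both payoff matrices are the $k\times k$ identity. At the uniform NE, $Q=I/k^2$, so $d^*=k$. For $k=2$, the two-state dynamics of [3, Example 2] are therefore minimal.

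Let $\psi_1,\dots,\psi_\gamma$ be the nonconstant invariant factors of $Q$, with $\psi_{j+1}\mid\psi_j$. The condition in Theorem 4.1 says exactly that all roots of $\psi_\gamma$ are simple and negative.

### 4.1 Reformulation as a second-order system

Consider the system
$$\dot y=v+Vz,\qquad \dot v=Qy,\qquad\dot z=Ez+Fy,\qquad z\in\mathbb R^d, \tag{6}$$
whose characteristic polynomial is
$$\chi(s)=\det\begin{pmatrix}s^2-Q&-sV\\-F&s-E\end{pmatrix}. \tag{7}$$

**Claim 4.1.** *Dynamics of order $d$ can learn $x^*$ if and only if (7) is Hurwitz for some real $V,E,F$. In that case, player 1 can hold all the states.*

*Proof.* Suppose dynamics of order $d$ learn $x^*$. By (2),
$$\chi(s)=\det(s-E_1)\det(s-E_2)\det\big(s^2-C_1(s)C_2(s)\big),$$
where $C_i$ is a proper transfer matrix with state matrix $E_i$, $C_1(0)=J_{12}$, and $C_2(0)=J_{21}$. The series connection has a realization $C_1C_2=D+G(s-E)^{-1}F$, with $E$ block triangular and diagonal blocks $E_1,E_2$. Subtracting the value $Q$ at $s=0$ gives
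$$C_1C_2=Q+sGE^{-1}(s-E)^{-1}F.$$
This yields (7) with $V=GE^{-1}$.

Conversely, let player 1 read $y=J_{12}w_2$ and use $\dot z=Ez+Fy$ with $U_1=Q^{-1}V$. Setting $v=Qw_1-Vz$ gives (6). ∎

### 4.2 Proof of Theorem 4.1

**Claim 4.2.** *If (7) is Hurwitz, then $d\ge\gamma$. If also $d=\gamma$, all roots of $\psi_\gamma$ are simple and negative.*

*Proof.* Replace $s^2$ by an independent variable $t$ in (7), and write the determinant as $\sum_{j=0}^ds^jc_j(t)$. The last $d$ columns are $\binom0{-E}+s\binom{-V}{I}$. So $c_j$ is a sum of determinants in which at most $j$ of these columns have a nonzero upper part. By Laplace expansion along the first $m$ rows, $c_j$ is a linear combination of minors of $t-Q$ of size at least $m-j$. Hence $\psi_\gamma$ divides $c_j$ for every $j<\gamma$.

If $d<\gamma$, then $\psi_\gamma(s^2)$ divides $\chi(s)$. Its roots come in pairs $\pm\lambda$, so $\chi$ is not Hurwitz.

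If $d=\gamma$, then $\chi(s)\equiv s^\gamma c_\gamma(s^2)$ modulo $\psi_\gamma(s^2)$. Thus $\psi_\gamma(s^2)$ divides $\chi(s)-(-1)^\gamma\chi(-s)$. By the Hermite–Biehler theorem, that polynomial has only simple imaginary roots. Since $\psi_\gamma(0)\ne0$, the claim follows. ∎

**Claim 4.3.** *System (6) can be stabilized with $d=\gamma+1$.*

*Proof.* In a suitable real basis, $Q=Q_1\oplus\dots\oplus Q_\gamma$, where $Q_j$ is cyclic with characteristic polynomial $\psi_j$.

We first use $\gamma-1$ states to make the system matrix cyclic. Leave block 1 alone; its system matrix $\left(\begin{smallmatrix}0&I\\Q_1&0\end{smallmatrix}\right)$ is already cyclic. To each block $j\ge2$, attach one state with $E=-1$ and with $V$ a cyclic vector of $Q_j$. Then $F\operatorname{adj}(t-Q_j)V$ can be any polynomial of degree less than $\deg\psi_j$. Choose a constant $c$. The block has characteristic polynomial
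$$(s+1)\psi_j(s^2)-cs.$$
Because $\psi_j(0)\neq0$, for all but finitely many $c$ its roots are simple and avoid any given finite set. Successive choices make the whole system matrix $A_0$ cyclic.

No left eigenvector of $A_0$ is supported on the $v$ coordinates alone, since $Q$ is invertible. There are finitely many left eigenvectors up to scale. Hence $(A_0,b)$ is controllable for some real $b=(b_y,0,b_z)$.

Add a state $\xi$ that enters the system through $b\xi$. The extended system is controllable from $\dot\xi$, so it is stabilized by some feedback
$$\dot\xi=f_yy+f_vv+f_zz+f_\xi\xi.$$
After a small change of $f_\xi$, we may assume $f_\xi+f_zb_z\ne0$.

The term $f_vv$ is not allowed in (6). Replace it by a last state $\eta$, with
$$\dot\eta=f_vQy-\varepsilon\eta.$$
The system now has the form (6). At $\varepsilon=0$, the quantity $\eta-f_vv$ is conserved, and the spectrum consists of stable eigenvalues and one simple zero. By (7),
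$$\chi(0)=-\varepsilon\,(f_\xi+f_zb_z)\det(-Q).$$
Choose $\varepsilon$ small, with the sign that makes $\chi(0)>0$. The eigenvalue near zero is then negative, and the others remain stable. ∎

**Claim 4.4.** *If all roots of $\psi_\gamma$ are simple and negative, then (6) can be stabilized with $d=\gamma$.*

*Proof.* Write $Q=Q'\oplus Q_\gamma$, where $Q_\gamma=\operatorname{diag}(-\omega_j^2)$ with distinct $\omega_j>0$. The matrix $Q'$ has $\gamma-1$ nonconstant invariant factors, so Claim 4.3 stabilizes its subsystem with $\gamma$ states. If $\gamma=1$, then $Q'$ is absent and we take $E=-1$. Let $T(s)$ be the $zz$ block of the resolvent of this stable subsystem. We will reuse the same states to damp the remaining oscillators.

First, $T(\mathrm i\omega_j)\ne0$. Otherwise, the $\gamma$ columns of the resolvent indexed by $z$ would be independent vectors $(y,v,0)$ with $v=\mathrm i\omega_jy$ and $Q'y=-\omega_j^2y$. But no eigenspace of $Q'$ has dimension $\gamma$.

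Next, we can arrange $\operatorname{Re}T(\mathrm i\omega_j)\ne0$ for all $j$. Indeed, suppose $T(\mathrm i\omega_j)=\mathrm iT_0$ with $T_0$ real. Moving $E$ in the direction $T_0^T$ changes $T(\mathrm i\omega_j)$ at the real, nonzero rate $-T_0T_0^TT_0$. So none of the analytic functions $E\mapsto\operatorname{Re}T(\mathrm i\omega_j)$ vanishes identically near the chosen $E$, and a small generic change of $E$ suffices.

Couple oscillator $j$ to $z$ through a row $\varepsilon a_j^T$ of $V$ and a column $\varepsilon b_j$ of $F$. Collect the rows $a_j^T$ in $V_0$ and the columns $b_j$ in $F_0$. The characteristic polynomial is that of the stable subsystem multiplied by
$$\det\big(s^2-Q_\gamma-\varepsilon^2sV_0T(s)F_0\big).$$
Its simple root $\mathrm i\omega_j$ moves to
$$\mathrm i\omega_j+\tfrac12\varepsilon^2a_j^TT(\mathrm i\omega_j)b_j+O(\varepsilon^4).$$
Choose real $a_j,b_j$ with $a_j^T\operatorname{Re}T(\mathrm i\omega_j)b_j<0$, and then take $\varepsilon$ small. ∎

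Claims 4.1–4.4 prove Theorem 4.1.

### 4.3 Internal stability

When $d^*\le2$, internal stability costs no extra states whenever it is possible at all.

**Proposition 4.1.** *In the setting of Theorem 4.1, if $\det(-Q)>0$, then all linear filters of order at most two that learn $x^*$ are internally stable. If $\det(-Q)<0$, no internally stable filters of any order learn $x^*$.*

*Proof.* Stability of (6) gives $\operatorname{tr}E<0$ and $\det(-Q)\det(-E)>0$. A matrix $E$ of size one or two is Hurwitz if $\operatorname{tr}E<0$ and $\det(-E)>0$. A Hurwitz matrix of any size has $\det(-E)>0$. ∎

The second statement is the parity obstruction used in [3] for two actions.

## 5 The order of typical games with many players

**Theorem 5.1.**

*(a) Fix the action sets. In Lebesgue-almost every game, every regular completely mixed NE satisfies*
$$d^*\le\Big\lceil \frac{\ell}{\max_im_i}\Big\rceil\le n.$$
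*This order is achieved with a linear filter for one player and standard replicator dynamics for the others.*

*(b) Suppose each player has $k\ge2$ actions. There is a nonempty open set of games, each of which has a regular completely mixed NE with*
$$d^*\ge\Big\lfloor\frac n2\Big\rfloor\frac{k-1}{2k+2}\ge\frac16\Big\lfloor\frac n2\Big\rfloor.$$

Thus the order needed to cover almost all $n$-player, $k$-action games is $\Theta(n)$, uniformly in $k$.

### 5.1 Proof of the upper bound

Let player 1 have the most actions. We may assume $m_1\le\ell/2$, since otherwise there is no regular completely mixed NE. Put $\nu=\lceil\ell/m_1\rceil$ and $b=\mathbf e_1$, and let $\Pi$ project onto the coordinates of player 1. Consider two conditions on $J\in\mathcal Z$:

1. The pair $(J,b)$ is controllable.
2. The rows of $\Pi,\Pi J,\dots,\Pi J^{\nu-1}$ span $\mathbb R^\ell$.

Each condition fails on an algebraic subset of $\mathcal Z$. Both subsets are proper. For condition 1, join two coordinates if they belong to different players. This graph has minimum degree at least $\ell/2$, so it has a Hamiltonian path starting at coordinate 1, by Dirac's theorem (trivially if $\ell=2$). Let $J$ map each coordinate vector to the next one on the path. For condition 2, list the coordinates player by player and set $(Jw)_\alpha=w_{\alpha+m_1}$, with value zero when $\alpha+m_1>\ell$. This matrix lies in $\mathcal Z$ because no block is longer than $m_1$.

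By Section 2.2 and Fubini's theorem, both conditions hold at every completely mixed NE of almost every game.

Assume both conditions and regularity. Let $a(s)=\det(s-J)$, and let $\chi$ be any monic Hurwitz polynomial of degree $\ell+\nu$. By condition 1, the strictly proper part of $\chi/a$ equals $f(s-J)^{-1}b$ for some row $f$. By condition 2 and the invertibility of $J$, there are rows $c_t$ with
$$f=-\sum_{t=1}^\nu c_t\Pi J^{t+1}.$$
Put $c(s)=\sum_{t=1}^\nu c_ts^t$. Since $(s^t-J^t)(s-J)^{-1}$ is a polynomial of degree $t-1$,
$$\chi(s)/a(s)=D(s)-c(s)\,\Pi J(s-J)^{-1}b$$
for a monic polynomial $D$ of degree $\nu$.

Let player 1 apply the filter $b\,c(s)/D(s)$ to the signal $\Pi Jw$. The strictly proper row $c(s)/(sD(s))$ has a realization with $\nu$ states and characteristic polynomial $D$. So the filter has the form (2), and the last display says that the closed-loop characteristic polynomial is $\chi$. ∎

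### 5.2 Proof of the lower bound

Choose two disjoint teams of $\lfloor n/2\rfloor$ players, and put $h=\lfloor n/2\rfloor(k-1)$. The subscript $[12]$ denotes the block with rows in team 1 and columns in team 2. For $W\in\mathbb R^{h\times h}$, a superscript $W$ refers to the perturbation $\Delta$ whose $[21]$ block is $W$ and whose other entries vanish.

**Claim 5.1.** *Let $(r,x^*)\in\mathcal E$ have $J_{[12]}$ invertible. If order at most $d$ suffices to learn $x^*$ in $r^W$ for a dense set of $W$, then $h\le(2k+2)d$.*

*Proof.* Let $\Phi(s)$ be the inverse of $\big((s-J)^{-1}\big)_{[12]}$. In the game $r^W$, the corresponding block of the resolvent is $(\Phi(s)-W)^{-1}$. By (4),
$$\operatorname{rank}\Big(H^W_{[12]}(s)-(\Phi(s)-W)^{-1}\Big)\le d. \tag{8}$$
The function $\Phi$ is rational, and $\Phi(s)=s^2J_{[12]}^{-1}+O(s)$ at infinity. Fix a large $s_0>0$ at which $\Phi$ is analytic and $\Phi'(s_0)$ is invertible. Put $W_0=\Phi(s_0)$. We will magnify a neighborhood of $(s_0,W_0)$.

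*Counting filters.* Stability is an open condition. We may therefore perturb each $E_i$ to be cyclic and change basis to put it in companion form. For each of the finitely many allocations of states, the filters are then described by a parameter $\theta$ of dimension at most $d+kd+(k-1)d=2kd$.

For $\varepsilon>0$, let $\kappa_{\varepsilon,\theta}$ be the polynomial
$$(\sigma,X)\mapsto\chi_\theta^{W_0+\varepsilon X}(s_0+\varepsilon\sigma),$$
normalized so that its coefficient vector has norm one. The pairs $(\varepsilon,\kappa_{\varepsilon,\theta})$ form a semialgebraic set of dimension at most $2kd+1$. Let $\mathcal L$ be the set of $\kappa$ for which $(0,\kappa)$ lies in its closure. These points belong to the frontier of the set, so $\dim\mathcal L\le2kd$.

*Using stability.* Fix a real $X$. By density, there are $\varepsilon_j\to0$, $X_j\to X$, and $\theta_j$ that stabilize the games $r^{W_0+\varepsilon_jX_j}$. Pass to a subsequence along which $\kappa_{\varepsilon_j,\theta_j}\to\kappa\in\mathcal L$. The polynomial $\kappa_{\varepsilon_j,\theta_j}(\cdot,X_j)$ has no root in $|\sigma|<s_0/\varepsilon_j$. By Hurwitz's theorem, $\kappa(\cdot,X)$ is constant, possibly zero. Therefore the sets
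$$\mathcal V(\kappa)=\{X:\kappa(\cdot,X)\text{ is constant}\},\qquad\kappa\in\mathcal L,$$
cover $\mathbb R^{h\times h}$.

*Bounding each set.* Fix $\kappa\in\mathcal L$, with $\kappa=\lim\kappa_j$ and $\kappa_j=\kappa_{\varepsilon_j,\theta_j}$. Choose real $(\sigma_0,X_0)$ such that $\kappa(\sigma_0,X_0)\ne0$ and $\sigma_0\Phi'(s_0)-X_0$ is invertible. By (5),
$$\frac{\kappa_j(\sigma,X)}{\kappa_j(\sigma,X_0)}=\det\big(I-(X-X_0)Z_j(\sigma)\big),\qquad Z_j(\sigma)=\varepsilon_jH_{[12]}^{W_0+\varepsilon_jX_0}(s_0+\varepsilon_j\sigma).$$
Up to sign, the entries of $Z_j$ are the coefficients of the terms linear in $X-X_0$ on the left. Hence $Z_j$ converges near $\sigma_0$ to an analytic matrix $Z$, and
$$\kappa(\sigma,X)=\kappa(\sigma,X_0)\det\big(I-(X-X_0)Z(\sigma)\big).$$
Multiply (8) by $\varepsilon_j$ and pass to the limit. This shows that
$$Z(\sigma)-(\sigma\Phi'(s_0)-X_0)^{-1}$$
has rank at most $d$ near $\sigma_0$. Its derivative is a limit of difference quotients, so it has rank at most $2d$. The derivative of the second term is invertible. Thus $\operatorname{rank}Z'(\sigma_0)\ge h-2d$, and Lemma A.1 gives $\dim\mathcal V(\kappa)\le h^2-h+2d$.

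The covering now implies $h^2\le2kd+h^2-h+2d$. ∎

Let $d$ be the largest integer with $(2k+2)d<h$. By Section 3.2, the pairs in $\mathcal E$ that cannot be learned with order at most $d$ form a semialgebraic set. By Claim 5.1, this set contains a ball in every slice $\{r^W\}$ with $J_{[12]}$ invertible. It therefore has positive measure in $\mathcal E$, and hence nonempty interior.

Regular pairs are open and dense in $\mathcal E$, because $\mathcal Z$ contains the invertible block cyclic shift. Projecting to the space of games proves part (b). ∎

## 6 A tradeoff between order and robustness

Define the total instability of standard replicator dynamics at $x^*$ by
$$\operatorname{ins}(J)=\frac1{\|J\|}\sum_{\operatorname{Re}\lambda>0}\operatorname{Re}\lambda,$$
where the sum is over eigenvalues of $J$, with multiplicity.

**Theorem 6.1.** *There is an absolute constant $C$ with the following property. If dynamics of order $d$ learn a regular completely mixed NE of a finite game $\delta$-robustly, then*
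$$\delta\le\ell^{C}\,\frac{\|J\|}{\mu}\,\exp\Big(-\frac{2\operatorname{ins}(J)}{5d}\Big).$$

The proof first shows that robustness bounds $H$ on a circle in the right half-plane. It then builds from $H$ an analytic function that vanishes at every unstable eigenvalue, but whose size is only a $d$-th power.

### 6.1 Normalization

We have $d\ge1$, since $J$ has zero trace. Put
$$\rho=\frac{\mu\delta}{3\sqrt{2n}\,\|J\|},$$
and rescale time in (2) so that $\|J\|=1$. By (1), $\chi^\Delta$ is then Hurwitz for every $\Delta\in\mathcal Z$ with $\|\Delta\|<3\rho$. By (3), it is not Hurwitz for $\Delta=-J$. So $\rho\le1/3$.

Write $A\lesssim B$ if $A\le\ell^CB$ for an absolute constant $C$. Since $\ell\ge n\ge2$, it suffices to show
$$\rho\lesssim \exp\big(-2\operatorname{ins}(J)/(5d)\big).$$
If $d\ge\ell/2$, this follows from $\operatorname{ins}(J)\le\ell$. Assume that $d<\ell/2$.

Let $\Gamma$ be the circle $|s-2|/|s+2|=\tau$, where $\tau=\ell/(\ell+1)$. On $\Gamma$,
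$$\frac2{2\ell+1}\le\operatorname{Re}s\le|s|\le2(2\ell+1).$$

### 6.2 Bounding the closed-loop response

**Claim 6.1.** *Let $\alpha,\beta$ be coordinates of different players, and let $\Delta\in\mathcal Z$ satisfy $\|\Delta\|\le\rho$. Then*
$$|H^\Delta_{\alpha\beta}(s)|\le\frac{|s|}{\rho\operatorname{Re}s}\qquad(\operatorname{Re}s>0).$$

*Proof.* Adding $t\,\mathbf e_\beta\mathbf e_\alpha^T$ to $\Delta$ preserves stability for real $|t|\le\rho$. By (5), the function $f=\rho H^\Delta_{\alpha\beta}$ takes no real value of modulus at least one in the right half-plane. Therefore the principal square root
$$\zeta=\sqrt{(1+f)/(1-f)}$$
maps the right half-plane analytically into itself and maps the positive axis into itself.

The hyperbolic distance from $s$ to the positive axis is an increasing function of $|\arg s|$. The Schwarz–Pick lemma thus gives $|\arg\zeta(s)|\le|\arg s|$. Consequently,
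$$|f|=\frac{|\zeta-\zeta^{-1}|}{|\zeta+\zeta^{-1}|}\le\frac{|\zeta|+|\zeta|^{-1}}{\operatorname{Re}(\zeta+\zeta^{-1})}=\frac1{\cos\arg\zeta}\le\frac{|s|}{\operatorname{Re}s}.\qquad∎$$

A payoff perturbation cannot change a diagonal block of $J$, so the diagonal blocks of $H$ need a separate argument.

**Claim 6.2.** *On $\Gamma$, $\|H(s)\|\lesssim\rho^{-2}$.*

*Proof.* Fix $s\in\Gamma$ and a player $i$. Partition the coordinates into those of $i$, labeled 1, and the rest, labeled 2. Since $J_{11}=0$, equation (4) gives
$$sH_{12}-J_{12}H_{22}=U_1Y_2,\qquad -J_{21}H_{12}+(s-J_{22})H_{22}=I+U_2Y_2,$$
where $U_1,U_2$ are row blocks of $U$ and $Y_2$ is a column block of $Y$. Eliminating $H_{12}$ yields
$$\big(s(s-J_{22})-J_{21}J_{12}\big)H_{22}=sI+(sU_2+J_{21}U_1)Y_2.$$
The matrix $Y_2$ has $d$ rows and $\ell-m_i\ge\ell/2>d$ columns. Applying the identity to a null vector of $Y_2$ gives $\|H_{22}\|\ge|s|/(|s|+1)^2$. Hence there are coordinates $\alpha',\beta'$ outside player $i$ with $1\lesssim|H_{\alpha'\beta'}(s)|$.

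Let $\alpha,\beta$ be coordinates of player $i$, and take $\Delta=\rho\,\mathbf e_{\beta'}\mathbf e_\alpha^T$. By (5),
$$\rho H_{\alpha'\beta'}H_{\alpha\beta}=\big(H^\Delta_{\alpha'\beta}-H_{\alpha'\beta}\big)\big(1-\rho H_{\alpha\beta'}\big).$$
Claim 6.1 applies to every entry on the right. It gives $|H_{\alpha\beta}(s)|\lesssim\rho^{-2}$. The entries between different players are $\lesssim\rho^{-1}\le\rho^{-2}$. ∎

### 6.3 Proof of Theorem 6.1

Define
$$\Psi(s)=(2-J)^{-1}(s-J)\big(I-(s-2)H(s)\big).$$
The function $\det\Psi$ is analytic in the right half-plane, equals one at $s=2$, and vanishes at each unstable eigenvalue of $J$ to at least its multiplicity. By (4),
$$\Psi(s)=I-(s-2)(2-J)^{-1}UY(s).$$
So all but at most $d$ eigenvalues of $\Psi(s)$ equal one. Claim 6.2 gives $|\det\Psi|\le(\ell^C\rho^{-2})^d$ on $\Gamma$.

Apply Jensen's formula in the variable $(s-2)/(s+2)$. Eigenvalues outside $\Gamma$ contribute nonpositive terms to the following sum, so
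$$\sum_{\operatorname{Re}\lambda>0}\log\Big(\tau\,\frac{|\lambda+2|}{|\lambda-2|}\Big)\le d\log(\ell^C\rho^{-2}).$$
For $|\lambda|\le1$ and $\operatorname{Re}\lambda>0$,
$$\log\frac{|\lambda+2|}{|\lambda-2|}=\operatorname{artanh}\frac{4\operatorname{Re}\lambda}{4+|\lambda|^2}\ge\frac45\operatorname{Re}\lambda.$$
Also $\ell\log(1/\tau)\le1$. Therefore
$$\tfrac45\operatorname{ins}(J)-1\le d\log(\ell^C\rho^{-2}),$$
which is the required bound on $\rho$. ∎

## 7 Sharpness of the tradeoff: The Shapley game

Consider the $k$-action version of Shapley's game [13]. Player 1 receives 1 if $a_1=a_2$. Player 2 receives 1 if $a_2=a_1+1$ modulo $k$. All other payoffs are zero.

Take $N_1=N_2=N$. At the uniform NE,
$$B_i=I/k,\qquad\mathcal M_{12}=I,\qquad\mathcal M_{21}=S,$$
where $S$ is orthogonal and its eigenvalues are the $k$-th roots of unity other than 1. For $k\ge3$, Theorem 4.1 gives $d^*=2$.

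Let $\delta(k,d)$ be the supremum of those $\delta$ for which dynamics of order at most $d$ learn the uniform NE $\delta$-robustly.

**Theorem 7.1.** *There is an absolute constant $C$ such that, for $k\ge3$ and $2\le d\le k$,*
$$k^{-C}e^{-Ck/d}\le\delta(k,d)\le k^Ce^{-k/(5d)}.$$
*The lower bound is achieved by an internally stable linear filter for player 1 alone.*

Two states therefore learn this equilibrium, but their best tolerance is $e^{-\Theta(k)}$. For any sufficiently large fixed $c$, the least order that tolerates perturbations of size $k^{-c}$ is $\Theta(k/\log k)$.

### 7.1 The upper bound

Here $\|J\|=\mu=1/k$, and the eigenvalues of $kJ$ are $\pm e^{\pi\mathrm ij/k}$ for $1\le j<k$. Hence
$$\operatorname{ins}(J)=\sum_{j=1}^{k-1}|\cos(\pi j/k)|\ge\sum_{j=1}^{k-1}\cos^2(\pi j/k)=\frac k2-1.$$
Theorem 6.1 gives the upper bound.

### 7.2 The construction

Put $q=\lfloor d/2\rfloor$. Divide the spectrum of $S$ into $q$ groups, one for each residue $j_0$ modulo $q$:
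$$\Lambda=\{e^{\pm2\pi\mathrm ij/k}:1\le j\le k/2,\ j\equiv j_0 \bmod q\}.$$
Each group will receive two states. Fix a group, and put $\nu=|\Lambda|\le2k/q$ and $\psi(t)=\prod_{\lambda\in\Lambda}(t-\lambda)$. The polynomial $\psi$ is real, and $\psi(0)=1$.

**Claim 7.1.** *For every $\lambda\in\Lambda$, $|\psi'(\lambda)|\ge e^{-k/q}/k$.*

*Proof.* By symmetry, take $\lambda$ in the closed upper half-plane. Along the upper arc, the $t$-th group member on either side of $\lambda$ is at distance at least $4tq/k$. For every integer $T\ge0$,
$$\prod_{t=1}^T\frac{4tq}{k}=\frac{T!}{(k/4q)^T}\ge e^{-k/(4q)}.$$
So the distances from $\lambda$ to the other upper members have product at least $e^{-k/(2q)}$.

The conjugates of these members are at least as far from $\lambda$. The point $-1$ has no separate conjugate, which costs at most a factor of two. Finally, $|\lambda-\bar\lambda|\ge4/k$ unless $\lambda=-1$. Altogether, $|\psi'(\lambda)|\ge\frac12\min(1,4/k)\,e^{-k/q}$. ∎

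Let $D(s)=s^2+(2\nu+2)s+1$, a Hurwitz polynomial. The polynomials $D(s)\psi(s^2)$ and $(s+1)^{2\nu+2}$ have the same constant term and the same two leading coefficients. Hence
$$D(s)\psi(s^2)-(s+1)^{2\nu+2}=s\,a_1(s^2)+s^2a_2(s^2),$$
where $a_1,a_2$ are real, have degree less than $\nu$, and have coefficients bounded by $e^{O(\nu)}$. Define
$$c_\lambda(s)=\frac{s\,a_1(\lambda)+s^2a_2(\lambda)}{\psi'(\lambda)}.$$
By Claim 7.1, the coefficients of $c_\lambda$ are at most $ke^{O(k/q)}$ in modulus. Partial fractions give
$$\psi(s^2)\Big(D(s)-\sum_{\lambda\in\Lambda}\frac{c_\lambda(s)}{s^2-\lambda}\Big)=(s+1)^{2\nu+2}. \tag{9}$$

Use an orthonormal eigenbasis of $S$ that is closed under conjugation. Let $K(s)$ be block diagonal over the groups, with block $\mathbf 1\,c(s)^T/D(s)$ for the group $\Lambda$. In the original basis, $K$ is real. Each block has a single output direction and vanishes at $s=0$, so it is realized by a linear filter with two states and characteristic polynomial $D$.

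Rescale time by $k$, and let player 1 use $\phi_1=NS^{-1}K(s)N^Tp_1$. This filter is internally stable and has order $2q\le d$. The closed-loop characteristic polynomial is
$$\Big(\prod_\Lambda D\Big)\det\big(s^2-S-K(s)\big).$$
By (9), all its roots equal $-1$.

### 7.3 Robustness of the construction

Let $G(s)=(s^2-S-K(s))^{-1}$. In the block of a group $\Lambda$, the matrix $(s+1)^{2\nu+2}G$ has off-diagonal and diagonal entries
$$\frac{c_{\lambda'}(s)\,\psi(s^2)}{(s^2-\lambda)(s^2-\lambda')},\qquad\frac{\psi(s^2)}{s^2-\lambda}\Big(D(s)-\sum_{\lambda'\ne\lambda}\frac{c_{\lambda'}(s)}{s^2-\lambda'}\Big),$$
respectively. These are polynomials of degree at most $2\nu$, with coefficients at most $ke^{O(k/q)}$ in modulus. For $\operatorname{Re}s\ge0$ and $0\le t\le2\nu+2$, we have $|s|^t\le|s+1|^{2\nu+2}$. Therefore
$$\sup_{\operatorname{Re}s\ge0}\|s^2G(s)-I\|\le ke^{O(k/q)}. \tag{10}$$

Now perturb the payoffs by less than $\delta\le1/(4k^2)$. Each payoff matrix changes by at most $k\delta$ in norm. The linear indifference equations have a unique solution, and each strategy moves by at most $2k\delta$. So the perturbed game has a unique completely mixed NE. With tildes denoting its data, the matrix
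$$\tilde S=k^2\tilde{\mathcal M}_{12}\tilde B_2\tilde{\mathcal M}_{21}\tilde B_1$$
satisfies $\|\tilde S-S\|=O(k^2\delta)$.

The filter is linear, so its linearization is unchanged. The new characteristic polynomial is
$$\Big(\prod_\Lambda D\Big)\det\big(s^2-\tilde SS^{-1}(S+K)\big).$$
Since $(S+K)G=s^2G-I$, its ratio to the nominal polynomial is
$$\det\big(I-(\tilde S-S)S^{-1}(s^2G-I)\big).$$
By (10), this ratio has no zero in the closed right half-plane when $\delta\le k^{-C}e^{-Ck/q}$, for a sufficiently large absolute constant $C$. Since $q\ge d/3$, Theorem 7.1 follows. ∎

## 8 Conclusion

In almost every game, the number of auxiliary states needed to learn a regular completely mixed NE locally is at most the number of players, however many actions they have. For two players, the minimum is determined exactly by the Jordan structure of one matrix. The number of actions matters again once robustness is required, because each auxiliary state can absorb only about $\log(1/\delta)$ of total instability, up to the prefactor in Theorem 6.1.

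Two gaps remain. We have not determined the best constant in Theorem 5.1 for more than two players. We have also shown sharpness of Theorem 6.1 only for the Shapley family, and not game by game.

## Appendix A: A codimension estimate

**Lemma A.1.** *Let the scalar function $q$ and the $h\times h$ matrix function $Z$ be analytic near $0$, with $q(0)\ne0$ and $\operatorname{rank}Z'(0)=\nu$. Then*
$$\mathcal V=\{X\in\mathbb C^{h\times h}:q(\sigma)\det(I-XZ(\sigma))\text{ is constant in }\sigma\}$$
*has codimension at least $\nu$. The same bound holds for the real codimension of its real points.*

*Proof.* We use the following observation twice. Suppose that $\nu$ homogeneous polynomials of a fixed positive degree depend continuously on a parameter $c$, and that their common zero set has codimension $\nu$ at $c=0$. Then it has codimension $\nu$ for small $c$. Indeed, some $\nu$-dimensional subspace meets the zero set only at the origin, and this persists by compactness of the unit sphere of that subspace.

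Let $\mathcal W$ be the set of matrix pairs $(A,B)$ for which the Taylor coefficients of orders $1,\dots,\nu$ of $q(\sigma)\det(A+BZ(\sigma))$ vanish. It contains $(A,-AX)$ for all invertible $A$ and all $X\in\mathcal V$. So it suffices to show that $\mathcal W$ has codimension $\nu$.

For $c\ne0$, an invertible linear change of $(A,B)$ and a rescaling of $\sigma$ turn the defining function into
$$q(c\sigma)\det\Big(A+B\,\frac{Z(c\sigma)-Z(0)}c\Big).$$
As $c\to0$, this tends to $q(0)\det(A+\sigma BZ'(0))$. By the observation and another linear change, it suffices to treat the coefficients $f_1,\dots,f_\nu$ of $\sigma,\dots,\sigma^\nu$ in
$$\det\big(A+\sigma B\operatorname{diag}(0,I_\nu)\big).$$

We use a weight degeneration of the kind in [14]. Give the variable $A_{ab}$ the offset $a-b$, and give $B_{ab}$ the offset $a+h-b$. The weight of a variable is the square of its offset. In each monomial of $f_j$, the $h$ offsets sum to $jh$. So the total weight is at least $hj^2$, with equality only when every offset is $j$. Exactly one monomial attains equality:
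$$\prod_{b\le h-j}A_{b+j,b}\prod_{b>h-j}B_{b+j-h,b}.$$
It occurs in $f_j$ because $j\le\nu$.

Multiply each variable by $c$ raised to its weight, divide $f_j$ by $c^{hj^2}$, and let $c\to0$. The limits are, up to sign, these $\nu$ monomials. They involve disjoint sets of variables, so their common zero set has codimension $\nu$. The observation completes the proof over $\mathbb C$. The real points of a complex algebraic set have real dimension at most its complex dimension. ∎

## Appendix B: Background material

**Linearization [15].** A rest point of a continuously differentiable autonomous system is locally exponentially stable if and only if its Jacobian is Hurwitz, meaning that all eigenvalues have negative real part.

**Polynomials and invariant factors [16].** The even and odd parts of a real Hurwitz polynomial have only simple roots, all on the imaginary axis (Hermite–Biehler). If an $m\times m$ matrix $Q$ has nonconstant invariant factors $\psi_\gamma\mid\dots\mid\psi_1$, then, for $j<\gamma$, the greatest common divisor of the minors of $t-Q$ of size $m-j$ is $\psi_{j+1}\cdots\psi_\gamma$. A matrix is cyclic if and only if all its eigenspaces have dimension one.

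**Linear systems [17].** A pair $(A,b)$ is controllable if and only if no left eigenvector of $A$ annihilates $b$. In that case, state feedback can stabilize it, and $f\operatorname{adj}(s-A)b$ ranges over all real polynomials of degree less than the size of $A$ as the row $f$ varies. A strictly proper row with monic common denominator $D$ has a realization with $\deg D$ states and characteristic polynomial $D$.

**Semialgebraic sets [18].** Projections of semialgebraic sets are semialgebraic, and semialgebraic maps do not increase dimension. The dimension of a family is at most that of its base plus the largest dimension of a fiber. A nonempty semialgebraic set $\Sigma$ satisfies $\dim(\overline\Sigma\setminus\Sigma)<\dim\Sigma$. A semialgebraic set of positive measure has nonempty interior.
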